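# The Sharp Sample Size for Superlinear Convergence of Structured Stochastic Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the structured stochastic quasi-Newton method of Yang, Xu, Chen, Wen and Chen, which adds a BFGS correction to a subsampled part of the Hessian. Its known superlinear convergence proof needs sample sizes $b_k$ with $\sum_k b_k^{-1/2}<\infty$. We show that, under a generic condition on the sampled matrices and for nondecreasing $b_k$, its convergent infinite runs are almost surely Q-superlinear if and only if $b_k/\log k\to\infty$. For logarithmic-power and polynomial schedules in this range, the quasi-Newton matrices converge to the true Hessian, and the error ratio has the sharp almost sure order $\sqrt{\log k/b_k}$. A shift and a random low-rank perturbation extend these conclusions to every smooth problem with a nondegenerate minimizer.

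## 1. Introduction

This paper concerns the finite-sum problem
$$
\min_{\theta\in\mathbb R^n}\ \Psi(\theta)=\frac1N\sum_{i=1}^N\psi_i(\theta),\qquad \psi_i(\theta)=\ell_i(f_i(\theta)),\tag{1}
$$
where $f_i$ is the model output at the $i$-th data point and $\ell_i$ is the loss. Neither $\Psi$ nor its components need be convex.

Subsampled Newton methods converge superlinearly when the sample grows [1, 12]. Hessian averaging achieves this with a fixed sample size [10]. Both approaches sample the whole Hessian, including the second derivatives of the model.

Structured quasi-Newton methods avoid those derivatives by correcting the Gauss-Newton matrix with a secant update [4, 5]. Yang et al. [14] proposed a stochastic version, called S2QN, and analyzed it with tools from Zhou, Gao and Goldfarb [15]. Their Theorem 3 gives almost sure superlinear convergence. It assumes that $\sum_k\|\theta_k-\theta^*\|<\infty$ and that the expensive part of every component Hessian is positive definite. The proof makes the sampling errors summable, which forces $\sum_k b_k^{-1/2}<\infty$, and it suggests $b_k$ of order $k^{3+\delta}$.

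Summable secant errors are also the classical hypothesis for BFGS [2]. The trace-determinant potential of [2] in fact tolerates square-summable errors, as Nguyen [11] recently used in a deterministic setting. For sampled pairs, this still asks for $\sum_k1/b_k<\infty$. Below that level, the potential does not exclude that small errors accumulate in directions the steps rarely visit and later spoil a step.

Unvisited directions are also why BFGS matrices need not converge to the Hessian [6, 7]. Convergence of quasi-Newton matrices is usually obtained by assuming uniformly independent steps [3], or by taking Hessian-vector products along random or greedy directions [8, 9]. We show that in S2QN the sampling noise itself turns the steps toward every direction in which error has accumulated.

### 1.1. Contribution

(1) For the unmodified local iteration of [14], we prove that $b_k/\log k\to\infty$ gives almost sure Q-superlinear convergence under a generic irreducibility condition. The iterates need only converge, only the averaged expensive part must be positive definite, and no bound on the BFGS matrices is assumed.

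(2) If also $b_{2k}=O(b_k)$, we prove that both the error ratio and the error of the whole Hessian approximation are $O(\sqrt{\log k/b_k})$ almost surely.

(3) We prove a matching lower bound on the error ratio. It holds for every correction matrix computed from the past, so no other secant update can improve the threshold or the rate.

## 2. Structures of the Hessian Matrices

Let $J_i$ be the transposed Jacobian of $f_i$. The chain rule gives $\nabla^2\psi_i=H_i+\Pi_i$, where
$$
H_i=J_i\,\nabla^2\ell_i(f_i)\,J_i^\top,\qquad \Pi_i=\sum_j\partial_j\ell_i(f_i)\,\nabla^2f_{ij}.\tag{2}
$$
The product $\Pi_i(\theta')(\theta'-\theta)$ is approximated by the structured secant vector of [4, 14]:
$$
v_i(\theta,\theta')=\big(J_i(\theta')-J_i(\theta)\big)\nabla\ell_i(f_i(\theta')).\tag{3}
$$

More generally, a *splitting* consists of a random index $\xi$, symmetric matrices $H_\xi(\theta),\Pi_\xi(\theta)$ with $\mathbb E[H_\xi+\Pi_\xi]=\nabla^2\Psi$, and vectors $v_\xi(\theta,\theta')$. The setting of [14] is (2)–(3) with $\xi$ uniform on $\{1,\dots,N\}$.

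We also use a *perturbed splitting*. Let $\xi=(i,\pm,\zeta)$ consist of a uniform index, a uniform sign and a uniform unit vector, all independent. For $\mu\ge0$ and $\nu>0$, set
$$
H_\xi=H_i-\mu I\pm\nu\zeta\zeta^\top,\qquad \Pi_\xi=\Pi_i+\mu I,\qquad v_\xi=v_i+\mu(\theta'-\theta).\tag{4}
$$

## 3. The Structured Stochastic Quasi-Newton Method

Fix $\theta_0$, a matrix $\Lambda_0\succ0$ and deterministic sample sizes $b_k\ge1$. At iteration $k$, draw a fresh sample $\mathcal S_k$ of $b_k$ independent copies of $\xi$. A subscript $\mathcal S_k$ denotes the sample average. The iteration of [14, Theorem 3] is
$$
B_k=H_{\mathcal S_k}(\theta_k)+\Lambda_k,\qquad u_k=-B_k^{-1}\nabla\Psi(\theta_k),\qquad \theta_{k+1}=\theta_k+u_k,\tag{5}
$$
$$
\Lambda_{k+1}=\Lambda_k-\frac{\Lambda_ku_ku_k^\top\Lambda_k}{u_k^\top\Lambda_ku_k}+\frac{v_kv_k^\top}{u_k^\top v_k},\qquad v_k=v_{\mathcal S_k}(\theta_k,\theta_{k+1}).\tag{6}
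$$
We set $u_k=0$ if $B_k$ is singular, and $\Lambda_{k+1}=\Lambda_k$ if $u_k^\top v_k\le0$. Thus $\Lambda_k\succ0$ for all $k$. Both $\theta_k$ and $\Lambda_k$ are measurable with respect to $\mathcal F_k=\sigma(\mathcal S_0,\dots,\mathcal S_{k-1})$.

## 4. Theoretical Analysis

### 4.1. Local Convergence

Let $\theta^*$ be a stationary point, and write
$$
A=\nabla^2\Psi(\theta^*),\qquad H=\mathbb EH_\xi(\theta^*),\qquad \Pi=\mathbb E\Pi_\xi(\theta^*).
$$
All norms are Euclidean or spectral.

**Assumption 1.**

1.1) $A\succ0$ and $\Pi\succ0$.

1.2) $\Psi$ is $C^2$ near $\theta^*$. There is $L$ such that, for all $\xi$ and all $\theta,\theta'$ in a fixed neighborhood of $\theta^*$,
$$
\|H_\xi(\theta^*)\|+\|\Pi_\xi(\theta^*)\|\le L,\qquad \|H_\xi(\theta)-H_\xi(\theta^*)\|+\|\nabla^2\Psi(\theta)-A\|\le L\|\theta-\theta^*\|,
$$
$$
\|v_\xi(\theta,\theta')-\Pi_\xi(\theta^*)(\theta'-\theta)\|\le L\big(\|\theta-\theta^*\|+\|\theta'-\theta^*\|\big)\|\theta'-\theta\|.
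$$

For (2)–(3) and for (4), condition 1.2 holds when $f_i$ and $\ell_i$ have locally Lipschitz Hessians. To see this, write $J_i(\theta')-J_i(\theta)$ as an integral. In the same way, Assumption 1 follows from Assumption 4 of [14].

**Assumption 2.**

2.1) No subspace other than $\{0\}$ and $\mathbb R^n$ is almost surely invariant under $A^{-1}(H_\xi(\theta^*)-H)$.

2.2) For every $a\ne0$, the random variable $a^\top H_\xi(\theta^*)a$ has positive variance.

Section 4.3 shows that both conditions are generic and can always be enforced. Condition 2.2 is used only for the lower bound. Define
$$
\rho_k=\frac{\|\theta_{k+1}-\theta^*\|}{\|\theta_k-\theta^*\|},\qquad 
\mathcal C=\{\theta_k\to\theta^*,\ \text{and for all }k,\ B_k\text{ is nonsingular and }\theta_k\ne\theta^*\}.
$$
Thus $\mathcal C$ is the event that the run is well defined, converges and does not terminate finitely.

**Theorem 1.** *Let Assumption 1 hold, together with one of the following conditions:*

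*(a) $\sum_k1/b_k<\infty$;*

*(b) Assumption 2.1 holds, $b_k$ is nondecreasing, and $b_k/\log k\to\infty$.*

*Then, almost surely on $\mathcal C$, we have $\rho_k\to0$, and $\Lambda_k$ and $\Lambda_k^{-1}$ are bounded.*

See Appendix B for the proof. Case (a) combines the square-summability argument [2, 11] with a term that removes the hypothesis $\sum_k\|\theta_k-\theta^*\|<\infty$. It already covers every schedule allowed by the proof in [14]. Case (b) is the main assertion. It allows $b_k\asymp\log k\,\log\log k$, for which no power of the noise level $b_k^{-1/2}$ is summable.

**Theorem 2.** *Let Assumption 1 and condition (b) hold, and let $b_{2k}\le\Gamma b_k$ for all $k$. There is a deterministic constant $C$, depending only on the problem, the splitting and $\Gamma$, such that almost surely on $\mathcal C$,*
$$
\rho_k+\|B_k-\nabla^2\Psi(\theta^*)\|\le C\sqrt{\frac{\log k}{b_k}}\qquad\text{for all large }k.
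$$

Appendix C contains the proof. This is the accuracy that concentration inequalities give for a subsampled full Hessian, although S2QN observes $\Pi$ through only one vector per iteration.

### 4.2. Necessity of the Sample Size

**Theorem 3.** *Let Assumptions 1 and 2.2 hold. In (5), allow $\Lambda_k$ to be any symmetric $\mathcal F_k$-measurable matrix. There is $c>0$, depending only on the problem and the splitting, with the following property. For every set $\mathcal K$ of positive integers with $\sum_{k\in\mathcal K}1/k=\infty$, almost surely on $\mathcal C$,*
$$
\rho_k\ge c\min\Big\{1,\sqrt{\log k/b_k}\Big\}\qquad\text{for infinitely many }k\in\mathcal K.
$$

**Corollary 4.** *Consider (5)–(6) under Assumptions 1 and 2, with $b_k$ nondecreasing. Almost surely on $\mathcal C$,*
$$
\rho_k\to0\quad\Longleftrightarrow\quad b_k/\log k\to\infty.
$$
*If $b_k/\log k\to\infty$ and $b_{2k}\le\Gamma b_k$, then almost surely on $\mathcal C$,*
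$$
c\le\limsup_{k\to\infty}\ \rho_k\sqrt{b_k/\log k}\le C.
$$

Both are proved in Appendix D. The lower bound concerns a freshly sampled base matrix, as in (5), so it does not apply to Hessian averaging [10].

### 4.3. Scope of the Assumptions

**Proposition 5.**

*(i) Let $N\ge n+1$. Fix $\Pi\succ0$ and nonzero positive semidefinite loss Hessians $C_1,\dots,C_N$. For Lebesgue almost every $(J_1,\dots,J_N)$, the uniformly sampled matrices $H_i=J_iC_iJ_i^\top$ satisfy Assumption 2 with $A=H+\Pi$.*

*(ii) Let $f_i,\ell_i$ have locally Lipschitz Hessians, and let $A\succ0$. For every $\nu>0$ and every $\mu$ with $\frac1N\sum_i\Pi_i(\theta^*)+\mu I\succ0$, the splitting (4) satisfies Assumptions 1 and 2.*

*(iii) Let Assumption 1 and condition (b) hold. There is $r_0>0$ such that the following holds for all large $k_0$. If the method is started at index $k_0$ with $\|\theta_{k_0}-\theta^*\|+\|\Lambda_{k_0}-\Pi\|\le r_0$, then with probability at least $1-2/(k_0-1)$, either it reaches $\theta^*$ or $\mathcal C$ occurs.*

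The proof is in Appendix E. The next example shows that $\mathcal C$ can be certain on both sides of the threshold.

**Example.** Take $n=1$, $N=2$ and $f_i(\theta)=(\theta,\theta^2/2)$. Let $\ell_i(f)=\frac12h_if_1^2+\frac14f_1^4+f_2$, with $h_1=0$ and $h_2=1$. Assumptions 1 and 2 hold at $\theta^*=0$. If $\Lambda_0=1$, then $\Lambda_k\equiv1$ and
$$
\theta_{k+1}=\theta_k\,\frac{h_{\mathcal S_k}-\frac12+2\theta_k^2}{1+h_{\mathcal S_k}+3\theta_k^2}.
$$
Hence $\rho_k\le2/3$. If $\theta_0$ is transcendental, so is every $\theta_k$, and $\mathbb P(\mathcal C)=1$ for every schedule.

## 5. Conclusion

For generic problems, and for all smooth nondegenerate problems after the modification (4), S2QN is almost surely Q-superlinear exactly when its nondecreasing sample size grows faster than $\log k$. Under a doubling condition, the Hessian approximation is consistent and the order of the error ratio is sharp.

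As in [14, Theorem 3], the analysis uses exact gradients and full-memory updates. The constants produced by our proofs grow rapidly with $n$. We do not know whether Assumption 2.1 can be removed from Theorem 1(b) for the unmodified splitting.

## References

[1] R. Bollapragada, R. H. Byrd, J. Nocedal. Exact and inexact subsampled Newton methods for optimization. *IMA J. Numer. Anal.*, 2019.

[2] R. H. Byrd, J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.*, 1989.

[3] A. R. Conn, N. I. M. Gould, Ph. L. Toint. Convergence of quasi-Newton matrices generated by the symmetric rank one update. *Math. Program.*, 1991.

[4] J. E. Dennis, D. M. Gay, R. E. Welsch. An adaptive nonlinear least-squares algorithm. *ACM Trans. Math. Software*, 1981.

[5] J. E. Dennis, H. J. Martínez, R. A. Tapia. Convergence theory for the structured BFGS secant method with an application to nonlinear least squares. *J. Optim. Theory Appl.*, 1989.

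[6] J. E. Dennis, J. J. Moré. A characterization of superlinear convergence and its application to quasi-Newton methods. *Math. Comp.*, 1974.

[7] R.-P. Ge, M. J. D. Powell. The convergence of variable metric matrices in unconstrained optimization. *Math. Program.*, 1983.

[8] D. Kovalev, R. M. Gower, P. Richtárik, A. Rogozin. Fast linear convergence of randomized BFGS. arXiv:2002.11337, 2020.

[9] D. Lin, H. Ye, Z. Zhang. Explicit convergence rates of greedy and random quasi-Newton methods. *J. Mach. Learn. Res.*, 2022.

[10] S. Na, M. Dereziński, M. W. Mahoney. Hessian averaging in stochastic Newton methods achieves superlinear convergence. *Math. Program.*, 2023.

[11] Nguyen Thai An. Secant acceleration of DC iterations. arXiv:2612.00895, 2026.

[12] F. Roosta-Khorasani, M. W. Mahoney. Sub-sampled Newton methods. *Math. Program.*, 2019.

[13] D. Williams. *Probability with Martingales.* Cambridge University Press, 1991.

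[14] M. Yang, D. Xu, H. Chen, Z. Wen, M. Chen. Enhance curvature information by structured stochastic quasi-Newton methods. *CVPR*, 2021. arXiv:2006.09606.

[15] C. Zhou, W. Gao, D. Goldfarb. Stochastic adaptive quasi-Newton methods for minimizing expected values. *ICML*, 2017.

---

# Supplementary Material

## A. Preliminary Estimates

The change of variables $\theta\mapsto\Pi^{1/2}(\theta-\theta^*)$ preserves the iteration and the assumptions, and it changes norms by bounded factors. We therefore assume $\theta^*=0$ and $\Pi=I$.

The letters $c,C$ denote positive deterministic constants that may change from line to line. Unless stated otherwise, they depend only on the problem and the splitting. In particular, they do not depend on the parameter $M$ below.

Set
$$
E_k=\Lambda_k-I,\qquad \Delta_k=H_{\mathcal S_k}(0)-H,\qquad \epsilon_k=\|\Delta_k\|+\|\Pi_{\mathcal S_k}(0)-I\|,
$$
$$
s_k=u_k/\|u_k\|,\qquad a_k=\theta_k/\|\theta_k\|,\qquad x_k=\|E_ks_k\|,\qquad z_k=\|E_ka_k\|,
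$$
$$
\eta_k=\epsilon_k+\|\theta_k\|+\|\theta_{k+1}\|,\qquad q_k=x_k+z_k+\eta_k,\qquad W_k=\min\{x_k^2,1\}+\eta_k^2.
$$
The direction of a zero vector is taken to be a fixed unit vector. Step $k$ is *regular* if $B_k$ is nonsingular, $\theta_k\ne0$ and $\eta_k\le r$. Here $r$ is a small constant fixed in Lemma 2.

For $\theta_k$ near $0$, write $\nabla\Psi(\theta_k)=A_k\theta_k$ with $A_k=\int_0^1\nabla^2\Psi(t\theta_k)\,dt$. Then
$$
B_k=A_k+E_k+\Delta_k+D_k,\qquad \|A_k-A\|+\|D_k\|\le C\|\theta_k\|.
$$
At a regular step, $B_ku_k=-A_k\theta_k$ gives
$$
A_k\theta_{k+1}=-(E_k+\Delta_k+D_k)u_k,\tag{7}
$$
$$
B_k\theta_{k+1}=(E_k+\Delta_k+D_k)\theta_k.\tag{8}
$$
Since $u_k/\|\theta_k\|$ is at distance $\rho_k$ from $-a_k$, we also have
$$
\|s_k+a_k\|\le2\rho_k,\qquad z_k\le x_k+2\|E_k\|\rho_k.\tag{9}
$$

The first lemma collects standard moment estimates.

**Lemma 1.**

*(i) There is $c_0>0$ with $\mathbb E\exp(c_0b_k\epsilon_k^2)\le e$ for all $k$.*

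*(ii) Let $\bar Y$ be the mean of $b$ i.i.d. centered variables bounded by $L_0$, with variance $\varsigma^2>0$. Put $\chi=3+L_0^2/(b\varsigma^2)$. Then*
$$
\mathbb P\big(\bar Y\ge\varsigma/(4\sqrt{\chi b})\big)\ge1/(16\chi).
$$

*(iii) If moreover $\varsigma\ge\varsigma_0>0$, there are $c',C'>0$, depending only on $L_0$ and $\varsigma_0$, such that $\mathbb P(\bar Y\ge t)\ge c'e^{-C'bt^2}$ for $0<t\le c'$.*

*Proof.* (i) Hoeffding's inequality, applied to each entry, gives $\mathbb P(\epsilon_k>t)\le Ce^{-cb_kt^2}$. Integrate this bound.

(ii) The variable $Z=\sqrt b\,\bar Y/\varsigma$ has $\mathbb EZ=0$, $\mathbb EZ^2=1$ and $\mathbb EZ^4\le\chi$. Hölder's inequality gives $\mathbb E|Z|\ge\chi^{-1/2}$. With $t=1/(4\sqrt\chi)$, it follows that
$$
2t\le\mathbb EZ^+\le t+\mathbb P(Z\ge t)^{1/2}.
$$

(iii) By (ii), there are $c_1,p_1>0$ such that a mean of any number $l$ of these variables is at least $c_1/\sqrt l$ with probability at least $p_1$. For $t\le c_1$, split the sample into at most $1+2bt^2/c_1^2$ groups, each of size at most $\lfloor c_1^2/t^2\rfloor$. The group means are independent, and each is at least $t$ with probability at least $p_1$. ∎

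Let $\phi(\Lambda)=\operatorname{tr}\Lambda-\log\det\Lambda-n\ge0$ be the potential of Byrd and Nocedal [2]. Its sublevel sets are compact in the positive definite cone, and it vanishes only at $I$. Moreover, $\|\Lambda-I\|\le\max\{1,4\phi(\Lambda)\}$, and $\phi(\Lambda)\le n\|\Lambda-I\|^2$ if $\|\Lambda-I\|\le1/2$.

**Lemma 2.** *There are constants $c_*,r\in(0,1/2]$ and $\kappa>0$ such that the following holds at every regular step.*

*(i) The update (6) is performed, and $v_k/\|u_k\|=s_k+\delta_k$ with $\|\delta_k\|\le C\eta_k\le1/2$.*

*(ii) If $x_k\le c_*$, then $\rho_k\le1/2$ and $\rho_k+\|E_{k+1}-E_k\|\le C(x_k+\eta_k)$.*

*(iii) The quantity $\Phi_k=\phi(\Lambda_k)+\kappa\|\theta_k\|^2$ satisfies*
$$
\Phi_{k+1}\le\Phi_k-\tfrac18W_k+C\epsilon_k^2.\tag{10}
$$

*Proof.* For small $r$ we have $A_k\succeq A/2$, so $u_k\neq0$. Part (i) then follows from Assumption 1.2.

By (7), $\rho_k\le C(x_k+\eta_k)(1+\rho_k)$. Choosing $C(c_*+r)\le1/3$ gives both bounds on $\rho_k$ in (ii). Next,
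$$
E_{k+1}-E_k=T(s_k+\delta_k)-T(s_k+E_ks_k),\qquad T(w)=\frac{ww^\top}{s_k^\top w}.
$$
The map $T$ is Lipschitz on the ball $\|w-s_k\|\le1/2$, with an absolute constant. This proves (ii).

For a vector $w$ with $t=s_k^\top w>0$, put
$$
d(w)=t-1-\log t+\|w-ts_k\|^2/t.
$$
Taking traces in (6) and using $\det\Lambda_{k+1}=\det\Lambda_k\cdot u_k^\top v_k/(u_k^\top\Lambda_ku_k)$, we get
$$
\phi(\Lambda_{k+1})=\phi(\Lambda_k)-d(\Lambda_ks_k)+d(s_k+\delta_k).
$$
The inequalities
$$
\frac{(t-1)^2}{2\max\{1,t\}}\le t-1-\log t\le\frac{(t-1)^2}{2\min\{1,t\}}
$$
give $d(\Lambda_ks_k)\ge x_k^2/(2+2x_k)\ge\frac14\min\{x_k^2,1\}$ and $d(s_k+\delta_k)\le2\|\delta_k\|^2$. Hence, for some $C_1$ independent of $r$,
$$
\phi(\Lambda_{k+1})-\phi(\Lambda_k)\le-\tfrac14\min\{x_k^2,1\}-\eta_k^2+C_1\big(\epsilon_k^2+\|\theta_k\|^2+\|\theta_{k+1}\|^2\big).
$$
With $\kappa=2C_1$, this becomes
$$
\Phi_{k+1}-\Phi_k\le-\tfrac14\min\{x_k^2,1\}-\eta_k^2+C_1\epsilon_k^2+C_1\big(3\|\theta_{k+1}\|^2-\|\theta_k\|^2\big).
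$$
If $x_k\le c_*$, the last term is nonpositive by (ii). Otherwise it is at most $3C_1r^2$, which is below $c_*^2/8$ once $r$ is small. In both cases (10) follows. ∎

## B. Proof of Theorem 1

**Case (a).** Lemma 1(i) gives $\sum_k\mathbb E\epsilon_k^2<\infty$, so $\sum_k\epsilon_k^2<\infty$ almost surely. On $\mathcal C$, all late steps are therefore regular. By (10), $\Phi_k$ is bounded and $\sum_kW_k<\infty$. Hence $x_k\to0$, and Lemma 2(ii) gives $\rho_k\to0$.

**Case (b).** Assume condition (b) for the rest of this appendix. The key lemma says that a matrix error far above the noise level is detected within $n+1$ steps with probability at least $p_0$. It is essential that $p_0$ does not depend on the detection level $M$.

**Lemma 3.** *Let $p_0=64^{-n}$. For every $M\ge1$ there is $K=K(M)$ with the following property. If $b_k\ge K$ and $b_{k+n}\le2b_k$, then the event*
$$
\mathcal Q_k=\Big\{\|E_k\|\ge \tfrac K{\sqrt{b_k}},\ \text{ and for }k\le j\le k+n,\text{ step }j\text{ is regular with }q_j\le \tfrac M{\sqrt{b_k}}\Big\}
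$$
*satisfies $\mathbb P(\mathcal Q_k\mid\mathcal F_k)\le1-p_0$.*

*Proof.* Put $h=b_k^{-1/2}\le K^{-1/2}$, and take $K$ so large that $Mh\le c_*$. Let $p$ be an $\mathcal F_k$-measurable unit eigenvector of $E_k$ whose eigenvalue has modulus $\|E_k\|$.

**(1.) Consequences of $\mathcal Q_k$.** On this event, Lemma 2(ii) gives $\rho_j\le CMh$ and $\|E_i-E_j\|\le CMh$ for $k\le i,j\le k+n$. Thus $\|E_ia_j\|\le CMh$. Taking $i=k$, we get
$$
|p^\top a_j|\le CM/K\qquad(k\le j\le k+n).\tag{11}
$$
For $k<j<k+n$, we have $\|\theta_j\|=\rho_{j-1}\|\theta_{j-1}\|\le CM^2h^2$ and
$$
\|(B_j-A)a_{j+1}\|\le\|E_ja_{j+1}\|+C\eta_j\le CMh.
$$
Dividing (8) by $\|\theta_j\|$ therefore yields
$$
\|\rho_ja_{j+1}-A^{-1}(E_j+\Delta_j)a_j\|\le CM^2h^2\qquad(k<j<k+n).\tag{12}
$$

**(2.) Consequences of irreducibility.** Treat $p$ as fixed, and let $X=A^{-1}(H_\xi(0)-H)$. Define
$$
Q_0=pp^\top,\qquad Q_{t+1}=\mathbb E[X^\top Q_tX],\qquad |a|_t=\|Q_t^{1/2}a\|.
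$$
Then $|a|_{t+1}^2=\mathbb E|Xa|_t^2$, and $|a|_t\le C\|a\|$ for $t<n$.

The subspaces $V_t=\{a:|a|_0=\dots=|a|_t=0\}$ are decreasing and satisfy
$$
V_{t+1}=\{a\in V_0:Xa\in V_t\text{ almost surely}\}.
$$
If $V_{t+1}=V_t$, then $V_t$ is a proper invariant subspace, so it is $\{0\}$ by Assumption 2.1. Since $\dim V_0=n-1$, it follows that $V_{n-1}=\{0\}$. By compactness, there is $\gamma>0$ such that $\max_{t<n}|a|_t\ge\gamma$ for all unit vectors $p$ and $a$.

**(3.) An event that excludes $\mathcal Q_k$.** Let $t<n$ be the least index with $|a_{k+1}|_t\ge\gamma$. It is $\mathcal F_{k+1}$-measurable. Put $\gamma_l=\gamma(c_2/M)^l$, where $c_2\in(0,1]$ is a small constant independent of $M$.

For $0\le l\le n-2$ and $j=k+1+l$, let $\mathcal G_l\in\mathcal F_{j+1}$ be the event that the following implication is true:
$$
l<t\ \text{ and }\ |a_j|_{t-l}\ge\gamma_l\quad\Longrightarrow\quad |A^{-1}(E_j+\Delta_j)a_j|_{t-l-1}\ge\frac{\gamma_lh}{8\sqrt{2n}}.
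$$
The premise is $\mathcal F_j$-measurable. Condition on $\mathcal F_j$ and suppose that it holds.

The vector $Q_{t-l-1}^{1/2}A^{-1}E_ja_j$ is then fixed. The vector $Q_{t-l-1}^{1/2}A^{-1}\Delta_ja_j$ is a mean of $b_j$ i.i.d. centered vectors, each bounded by $C$ and with second moment $|a_j|_{t-l}^2$. Some coordinate of these summands has standard deviation at least $\gamma_l/\sqrt n$.

For $K$ large in terms of $M$, Lemma 1(ii) applies to that coordinate with $\chi\le4$. Apply it with the sign of the same coordinate of the fixed vector. Since $b_j\le2b_k$, we obtain $\mathbb P(\mathcal G_l\mid\mathcal F_j)\ge1/64$. Hence $\mathbb P(\bigcap_l\mathcal G_l\mid\mathcal F_k)\ge p_0$.

Suppose that $\mathcal Q_k$ and all $\mathcal G_l$ occur. If $l<t$ and $|a_j|_{t-l}\ge\gamma_l$, then (12) gives, for $K$ large,
$$
CMh\,|a_{j+1}|_{t-l-1}\ge\rho_j|a_{j+1}|_{t-l-1}\ge\frac{\gamma_lh}{8\sqrt{2n}}-CM^2h^2\ge\frac{\gamma_lh}{16\sqrt{2n}}.
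$$
Thus $|a_{j+1}|_{t-l-1}\ge\gamma_{l+1}$ if $c_2$ is small enough. By induction,
$$
|p^\top a_{k+1+t}|=|a_{k+1+t}|_0\ge\gamma_{n-1}.
$$
This contradicts (11) when $K>CM/\gamma_{n-1}$. ∎

Given $M$, call an index $j$ *low* if $\|E_j\|<K(M)/\sqrt{b_j}$. Write
$$
\Sigma_{m,k}=\sum_{j=m}^{k-1}\frac1{b_j},\qquad \tau_m=\frac{\log m}{b_m},\qquad \bar\tau_m=\sup_{j\ge m}\tau_j.
$$
Condition (b) gives $\bar\tau_m\to0$.

**Lemma 4.** *Let $M\ge1$, $m\ge2$ and $b_m\ge K(M)$. With probability at least $1-2m^{-2}$, the following holds for all $k>m$. First,*
$$
\sum_{j=m}^{k-1}\epsilon_j^2\le C(\Sigma_{m,k}+\tau_m).\tag{13}
$$
*Second, if the steps in $[m,k)$ are regular and no index in $[m,k)$ is low, then*
$$
\sum_{j=m}^{k-1}\min\{q_j^2,M^2/b_j\}\ge M^2(c\,\Sigma_{m,k}-C\tau_m).\tag{14}
$$

*Proof.* We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $m^2$ with probability at most $m^{-2}$.

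For $j\ge m$, Lemma 1(i) and Jensen's inequality give $\mathbb E\exp(c_0b_m\epsilon_j^2)\le e^{b_m/b_j}$. Hence $\exp\big(b_m\sum_{j=m}^{k-1}(c_0\epsilon_j^2-1/b_j)\big)$ is a supermartingale, which gives (13).

For (14), divide $[m,\infty)$ into consecutive blocks of $n+1$ indices. Call the block starting at $j$ *steep* if $b_{j+n}>2b_j$. Set $I_j=0$ if the block is not steep and $\mathcal Q_j$ occurs, and $I_j=1$ otherwise. Then $I_j$ is $\mathcal F_{j+n+1}$-measurable. With $w=b_m/b_j\le1$, Lemma 3 gives
$$
\mathbb E[e^{-wI_j}\mid\mathcal F_j]\le1-p_0(1-e^{-w})\le e^{-p_0w/2}.
$$
By Ville's inequality, with probability at least $1-m^{-2}$ we have, for all $k$,
$$
\sum\nolimits'\frac{I_j}{b_j}\ge\frac{p_0}2\sum\nolimits'\frac1{b_j}-2\tau_m.
$$
Here $\sum'$ runs over the starting indices of the blocks contained in $[m,k)$.

Monotonicity gives $\sum'1/b_j\ge\Sigma_{m,k}/(n+1)-1/b_m$. The steep blocks contribute at most $2/b_m$ in total, since the sample size doubles across each of them.

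Under the hypotheses of (14), every other block with $I_j=1$ contains an index $i$ with $q_i>M/\sqrt{b_j}$. For this index, $\min\{q_i^2,M^2/b_i\}\ge M^2/(2b_j)$. Summing over these blocks proves (14). ∎

By the Borel–Cantelli lemma, almost surely the conclusions of Lemma 4 hold for every integer $M$ and all $m$ beyond some index depending on $M$. Fix such an outcome in $\mathcal C$. Taking $k=m+1$ in (13) gives $\epsilon_m^2\le C\tau_m\to0$. Thus all late steps are regular. By (10), $\Phi_j=o(j)$, so $\|E_j\|\le j$ for large $j$.

We next compare the sum in (14) with the decrease in (10). We claim that, for $m$ large depending on $M$ and for all $k>m$,
$$
\sum_{j=m}^{k-1}\min\{q_j^2,M^2/b_j\}\le C\sum_{j=m}^{k-1}W_j+CM^2\bar\tau_m+\frac Cm.\tag{15}
$$

Put $l_j=\lceil2\log_2j\rceil$. Call $j\in[m,k)$ *clean* if $j+l_j\le k$ and $x_t\le c_*$ for all $t\in[j,j+l_j)$. For a clean $j$ and such $t$, Lemma 2(ii) gives
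$$
\|u_t\|\le\tfrac32\,2^{j-t}\|\theta_j\|,\qquad \|E_js_t\|\le x_t+\|E_t-E_j\|\le C\sum_{i=j}^t\sqrt{W_i}.
$$
Apply $E_j$ to the identity $\theta_j=\theta_{j+l_j}-\sum_{t=j}^{j+l_j-1}u_t$. Since $\|E_j\|2^{-l_j}\le1/j$, we obtain
$$
z_j\le\frac1j+C\sum_{i=j}^{k-1}2^{j-i}\sqrt{W_i}.
$$
Also $x_j+\eta_j\le\sqrt{2W_j}$. By the Cauchy–Schwarz inequality, the clean indices contribute at most $C\sum_{i=m}^{k-1}W_i+C/m$ to (15).

If $j$ is not clean, then $[j,j+l_j)$ contains either $t=k$ or an index $t<k$ with $x_t>c_*$. A given $t$ arises from at most $l_t$ indices $j$. For large $m$, each of them satisfies $t\le2j$, so $l_t/b_j\le C\bar\tau_m$. Together they contribute at most $CM^2\bar\tau_m$. When $t<k$, this is at most $c_*^2\le W_t$ for large $m$. This proves (15).

Now suppose that $[m,k)$ contains no low index. Sum (10) and apply (13), (14) and (15):
$$
\Phi_k\le\Phi_m-(cM^2-C)\Sigma_{m,k}+CM^2\bar\tau_m+C/m.
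$$
Fix an integer $M$ with $cM^2-C\ge1$. Then $M$ and $K(M)$ are constants of the problem, and
$$
\Phi_k\le\Phi_m-\Sigma_{m,k}+C(\bar\tau_m+1/m).\tag{16}
$$

By case (a), we may assume $\sum_k1/b_k=\infty$. There are then infinitely many low indices, since otherwise (16) would give $\Phi_k\to-\infty$.

For large $k$, let $m-1$ be the last low index below $k$. Then $m\to\infty$ as $k\to\infty$, and $\Phi_m\le\Phi_{m-1}+C\epsilon_{m-1}^2\to0$. Either $m=k$ or (16) applies, so $\Phi_k\to0$. Hence $E_k\to0$, and Lemma 2(ii) gives $\rho_k\to0$. ∎

## C. Proof of Theorem 2

The decrease in (16) is too slow to force $E_k\to0$ when $b_k$ grows quickly. We therefore use a second potential, which measures the matrix error on a logarithmic scale. For $\sigma>0$ and a real symmetric matrix $G$, define
$$
F(G)=\log\det(I+G^2/\sigma^2),\qquad R(G)=(I+\mathrm iG/\sigma)^{-1}.
$$
The matrix $R(G)$ is complex symmetric, with $\|R(G)\|\le1$ and $\|I-R(G)\|\le1$.

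**Lemma 5.** *Let $s$ be a real unit vector, $P=I-ss^\top$ and $y=\|s-R(G)s\|$. Then $y\le\min\{1,\|Gs\|/\sigma\}$, and*
$$
y^2\le F(G)-F(PGP)\le2\|Gs\|^2/\sigma^2,\qquad \|R(G)-R(PGP)\|\le Cy,
$$
*where $C$ is an absolute constant.*

*Proof.* Write $R=R(G)$. The bound on $y$ follows from $I-R=\mathrm iRG/\sigma$.

Since $F(G)=2\log|\det(I+\mathrm iG/\sigma)|$, Cramer's rule in an orthonormal basis starting with $s$ gives
$$
F(G)-F(PGP)=-\log|s^\top Rs|^2.
$$
By the spectral theorem,
$$
\operatorname{Re}(s^\top Rs)=\|Rs\|^2=s^\top(I+G^2/\sigma^2)^{-1}s=1-y^2.
$$
Thus $(1-y^2)^2\le|s^\top Rs|^2\le1-y^2$. Jensen's inequality gives $1-y^2\ge(1+\|Gs\|^2/\sigma^2)^{-1}$. The two bounds on $F$ follow.

Block inversion gives
$$
R(PGP)-R=ss^\top-\frac{(Rs)(Rs)^\top}{s^\top Rs}.
$$
The map $w\mapsto ww^\top/(s^\top w)$ is Lipschitz on the complex ball $\|w-s\|\le1/2$. This proves the last bound when $y\le1/2$. When $y>1/2$, it holds because the left side is at most $2$. ∎

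Fix an integer $\beta\ge2$. We work on the part of $\mathcal C$ where $\|\Lambda_j\|,\|\Lambda_j^{-1}\|\le\beta$ for all large $j$. By Theorem 1, these parts cover $\mathcal C$ up to a null set. Constants may now depend on $\beta$ and $\Gamma$, but not on $\sigma$ or $M$. All indices below are large.

Appendix B shows that $x_j\to0$ and $\rho_j\to0$. By (9) and Lemma 2(ii), $q_j\le C(x_j+\eta_j)$. The doubling condition makes $b_j$ grow at most polynomially, while $\|\theta_j\|$ decays geometrically. So $\eta_j\le\epsilon_j+b_j^{-1/2}$, and (13) also holds with $\eta_j$ in place of $\epsilon_j$.

**(1.) One-step estimates.** Put
$$
G_j=I-\Lambda_j^{-1},\qquad F_j=F(G_j),\qquad R_j=R(G_j),\qquad y_j=\|s_j-R_js_j\|,\qquad P_j=I-s_js_j^\top.
$$
The inverse form of (6) is
$$
\Lambda_{j+1}^{-1}=\Big(I-\frac{u_jv_j^\top}{u_j^\top v_j}\Big)\Lambda_j^{-1}\Big(I-\frac{v_ju_j^\top}{u_j^\top v_j}\Big)+\frac{u_ju_j^\top}{u_j^\top v_j}.
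$$
It shows that $P_jG_{j+1}P_j=P_jG_jP_j$. The secant equation gives $G_{j+1}s_j=\Lambda_{j+1}^{-1}\delta_j$, which has norm at most $C\eta_j$. Applying Lemma 5 to $(G_j,s_j)$ and to $(G_{j+1},s_j)$, we obtain
$$
\sigma^2F_{j+1}\le\sigma^2F_j-\sigma^2y_j^2+C\eta_j^2,\qquad \|R_{j+1}-R_j\|\le C(y_j+\eta_j/\sigma).\tag{17}
$$

Let $\omega_j=y_j+y_{j+1}+\eta_j/\sigma$. We claim that, for all large $j$ and all $\sigma>0$,
$$
\min\{q_j,\sigma\}\le C\sigma\omega_j.\tag{18}
$$
With $\lambda=\|\theta_{j+1}\|/\|u_j\|$, identity (7) gives $\|\lambda A_ja_{j+1}+E_js_j\|\le C\eta_j$. Hence $x_j\le C\lambda+C\eta_j$. Taking the inner product with $a_{j+1}$ and using $A_j\succeq A/2$ bounds $\lambda$, so that
$$
x_j\le C|a_{j+1}^\top E_js_j|+C\eta_j.
$$
Since $E_j=\Lambda_jG_j$ and $R_j$ commutes with $\Lambda_j$, we have $R_jE_j=-\mathrm i\sigma\Lambda_j(I-R_j)$. Splitting $E_j=R_jE_j+(I-R_j)E_j$ gives
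$$
|a_{j+1}^\top E_js_j|\le\beta\sigma y_j+\|(I-R_j)a_{j+1}\|\,x_j.
$$
By (9) and (17),
$$
\|(I-R_j)a_{j+1}\|\le2\rho_{j+1}+y_{j+1}+\|R_{j+1}-R_j\|\le2\rho_{j+1}+C\omega_j.
$$
Altogether,
$$
x_j\le C\sigma\omega_j+C(\rho_{j+1}+\omega_j)x_j.
$$
If $\omega_j$ is below a small constant, the last term can be absorbed because $\rho_{j+1}\to0$. Then $q_j\le C(x_j+\eta_j)\le C\sigma\omega_j$. Otherwise $\sigma\le C\sigma\omega_j$. This proves (18).

**(2.) Summation.** For a large $k$, choose $\sigma^2=\tau_k$. For $k/2\le j\le k$ we have $b_j\ge b_k/\Gamma$, so $\tau_j\le\Gamma\sigma^2$ and $\eta_j^2\le C\sigma^2$. For any fixed $M$, we also have $M^2/b_j\le\sigma^2$ once $k$ is large.

Suppose that $k/2\le m<k$ and that $[m,k)$ contains no low index. Combining (13), (14), (18) and $y_k\le1$ gives
$$
M^2(c\,\Sigma_{m,k}-C\sigma^2)\le C\sigma^2\sum_{j=m}^{k-1}y_j^2+C(\Sigma_{m,k}+\sigma^2).
$$
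Insert this into the sum of the first inequality in (17), and fix a sufficiently large integer $M$ depending on $\beta$ and $\Gamma$. We obtain
$$
F_k+\Sigma_{m,k}/\sigma^2\le F_m+C.\tag{19}
$$

If $[k/2,k)$ contained no low index, we could take $m=\lceil k/2\rceil$. Then $\Sigma_{m,k}/\sigma^2\ge k/(3\log k)$, whereas $F_m\le n\log(1+\beta^2b_k)=O(\log k)$. This contradicts (19) for large $k$.

So let $m-1$ be the last low index in $[k/2,k)$. For large $k$,
$$
\|G_{m-1}\|\le\beta K/\sqrt{b_{m-1}}\le\sigma.
$$
Hence $F_{m-1}\le n\log2$, and (17) gives $F_m\le C$. Either $m=k$ or (19) applies, so $F_k\le C$. Therefore $\|E_k\|\le\beta\|G_k\|\le C\sqrt{\tau_k}$.

In particular, $\Lambda_k\to I$ almost surely on $\mathcal C$. The argument thus applies with $\beta=2$, which makes the constant deterministic. Finally, Lemma 2(ii) and the decomposition of $B_k$ give
$$
\rho_k+\|B_k-A\|\le C(\|E_k\|+\eta_k)\le C\sqrt{\tau_k}.\qquad∎
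$$

## D. Proof of Theorem 3 and Corollary 4

By Assumptions 1.2 and 2.2 and compactness, there are $r_1,\varsigma_0>0$ such that $a^\top H_\xi(\theta)a$ is uniformly bounded and has variance at least $\varsigma_0^2$ whenever $\|a\|=1$ and $\|\theta\|\le r_1$.

Condition on $\mathcal F_k$, and suppose that $0<\|\theta_k\|\le r_1$. Put $g=\nabla\Psi(\theta_k)/\|\theta_k\|$, so that $\|g\|\le C$. For $\varrho\in(0,1]$, call a realization of $\mathcal S_k$ *successful* if $B_k$ is nonsingular and $\rho_k\le\varrho$.

Let $B,B'$ come from two successful realizations. The vectors $w=B^{-1}g$ and $w'=(B')^{-1}g$ both lie within $\varrho$ of $a_k$. Since $B$ and $B'$ are symmetric,
$$
|w'^\top(B-B')w|=|g^\top(w'-w)|\le C\varrho.
$$
The matrix $\Lambda_k$ cancels in $B-B'$, so $\|B-B'\|\le C$. Consequently,
$$
|a_k^\top(B-B')a_k|\le C_2\varrho
$$
for a constant $C_2$.

It follows that, over the successful realizations, the centered mean
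$$
\bar Y=a_k^\top\big(H_{\mathcal S_k}(\theta_k)-\mathbb E_\xi H_\xi(\theta_k)\big)a_k
$$
ranges over a set of diameter at most $t=C_2\varrho$. This set misses $[t,\infty)$ or $(-\infty,-t]$.

Take $\varrho=c_3\min\{1,\sqrt{\log k/b_k}\}$ with $c_3$ small. For $k\ge2$, Lemma 1(iii), applied to $\bar Y$ or $-\bar Y$, gives
$$
\mathbb P(\mathcal S_k\text{ is not successful}\mid\mathcal F_k)\ge c'e^{-C'b_kt^2}\ge c'/k.
$$
On $\mathcal C$, these conditional probabilities have infinite sum over $\mathcal K$.

Lévy's extension of the Borel–Cantelli lemma [13, §12.15] states that events $\mathcal A_k\in\mathcal F_{k+1}$ occur infinitely often almost surely on $\{\sum_k\mathbb P(\mathcal A_k\mid\mathcal F_k)=\infty\}$. Since every $B_k$ is nonsingular on $\mathcal C$, Theorem 3 follows.

For the corollary, suppose that $b_k/\log k\not\to\infty$. There are $C_3$ and infinitely many $m$ with $b_m\le C_3\log m$. By monotonicity, the set $\mathcal K=\{k:b_k\le2C_3\log k\}$ contains all integers in $[m/2,m]$ for each such $m\ge4$. Thus $\sum_{k\in\mathcal K}1/k=\infty$, and Theorem 3 gives $\limsup_k\rho_k>0$ almost surely on $\mathcal C$. The other assertions follow from Theorems 1 and 2, and from Theorem 3 with $\mathcal K=\mathbb N$. ∎

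## E. Proof of Proposition 5

**(i)** Put $X_i=A^{-1}(H_i-H_N)$ for $i\le n$. A subspace invariant under all the matrices $A^{-1}(H_i-H)$ is invariant under all products $X_iX_j$. So Assumption 2.1 holds if these $n^2$ products are linearly independent.

Assumption 2.2 holds if the $n$ quadratic forms $a^\top(H_i-H_N)a$, $i\le n$, have no common zero in $\mathbb C^n\setminus\{0\}$, that is, if their resultant is nonzero.

Each condition is the nonvanishing of a rational function of $(J_1,\dots,J_N)$. It therefore suffices to find one point where both hold. Choose a basis $w_1,\dots,w_n$ with $w_i^\top\Pi^{-1}w_j\ne0$ for all $i,j$. Since $C_i\neq0$, we can choose the $J_i$ so that $H_i=tw_iw_i^\top$ for $i\le n$ and $H_i=0$ for $i>n$. For small $t>0$, the products
$$
X_iX_j=t^2(w_i^\top A^{-1}w_j)\,A^{-1}w_iw_j^\top
$$
are linearly independent. The forms $t(w_i^\top a)^2$ vanish simultaneously only at $a=0$.

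**(ii)** Assumption 1 follows from the smoothness hypothesis and the choice of $\mu$. Let $V\ne\{0\}$ be almost surely invariant. Subtracting the two sign choices in (4) gives $A^{-1}\zeta\zeta^\top V\subseteq V$ for almost every $\zeta$. Hence $A^{-1}\zeta\in V$ for almost every $\zeta$, and $V=\mathbb R^n$. For $a\neq0$, the variance of $a^\top H_\xi(\theta^*)a$ is at least $\nu^2\,\mathbb E(\zeta^\top a)^4>0$.

**(iii)** Fix $M$ large enough for the derivation of (16). For large $k_0$, the conclusions of Lemma 4 hold for all $m\ge k_0$ with probability at least $1-2/(k_0-1)$. Consider such an outcome in which the method never reaches $0$. Then $\epsilon_j^2\le C\bar\tau_{k_0}$ for all $j\ge k_0$.

Choose $c_4\in(0,c_*]$ so small that $\|E_j\|\le c_4$ and $\epsilon_j+\|\theta_j\|\le c_4$ imply $B_j\succeq A/2$. Identity (8) then applies. After decreasing $c_4$, it gives $\rho_j\le1/2$, and step $j$ is regular.

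We show by induction that $\|E_k\|\le c_4$ for all $k\ge k_0$, provided $r_0$ is small and $k_0$ is large. Suppose this holds on $[k_0,k)$. Those steps are then regular, with $\rho_j\le1/2$. By (9) and Lemma 2(ii), they satisfy $q_j^2\le CW_j$. Hence (15) holds on every $[m,k)\subseteq[k_0,k)$, and (16) holds whenever $[m,k)$ contains no low index.

Let $m-1$ be the last low index in $[k_0,k)$, or let $m=k_0$ if there is none. Then (10) and (16) give
$$
\Phi_k\le C\big(r_0^2+\bar\tau_{k_0}+1/k_0\big).
$$
For small $r_0$ and large $k_0$, this implies $\|E_k\|\le c_4$ and closes the induction. Every step is therefore regular with $\rho_k\le1/2$, so $\mathcal C$ occurs. ∎
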